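# Fundamental Limits of Differential Coding for Downlink Model Broadcast in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential coding shortens the downlink broadcasts of federated learning, but a device that misses an update cannot use later updates that refer to it. Mixed-timescale differential coding limits the damage by using two levels of references. We determine how far this approach can be improved. We consider $K$ equally weighted devices with smooth, strongly convex losses on $\mathbb R^d$. They miss packets independently with probability $p$ and return exact gradients at the models they reconstruct. Each packet describes one model, and a device either decodes it on arrival against one stored reference or discards it. For root-mean-square error $\varepsilon$, put $n=\log_2(1/\varepsilon)$ and $\ell=\log_2K$. We prove that the minimax expected number of broadcast bits is asymptotic to

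$$\frac{d}{\log_2(1/p)}\Big[(n-\ell/2)^2-(n-\ell)_+^2\Big].$$

Here $p$ and the condition number $\kappa>1$ are fixed, $K\to\infty$, and $\ell/n$ stays below a constant smaller than $2$. The leading term does not depend on $\kappa$, and it peaks at $K=\varepsilon^{-2/3}$. The lower bound allows any quantizers, any number of timescales and full feedback. Two timescales attain it without any full-model broadcast. We also find the leading term for fixed schedules, and show that $O(dn)$ bits suffice for every $K$ if devices may decode several packets jointly.

## I. Introduction

In federated learning (FL), a server repeatedly sends a model to a set of devices and improves it using their replies [1]. Successive models are close to each other, so the downlink (DL) load can be reduced by sending differences relative to an earlier model [2], [3]. Over a wireless link, however, a difference is of no use to a device that lacks the reference.

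Hu, Chen and Larsson [4] address this problem with mixed-timescale differential coding (MTDC). Frequent second-level updates refer to the preceding model, less frequent first-level updates refer to an older one, and full models are sent occasionally. Their age-aware variant, A-MTDC, uses the staleness of the devices to choose among the three. For smooth, strongly convex losses, they prove geometric convergence to a neighborhood of the optimum, assuming that full models are exact and are never missed. They leave open how the broadcast types should be balanced, and how much better quantizers could gain.

Several lines of work bear on these questions. For reliable links, bit-complexity bounds and quantizers with shrinking range go back to Tsitsiklis and Luo [5]; see [6] for many machines. For lossy links, Magnússon, Shokri-Ghadikolaei and Li [7] give upper bounds for quantized methods that repeat each message, either until it is received or a fixed number of times. Qin et al. [8] design rateless codes for model broadcast.

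The closest converse results concern pure communication. Como, Fagnani and Zampieri [9] send a real vector, known to the transmitter, without feedback. They show that unequal repetition of its digits gives subexponential error decay, whereas more complex codes give exponential decay. Ghaderi, Towsley and Kurose [10] show that multicast by retransmission costs a factor of order $\log K$ more than coding. FL differs from both settings. The server does not know the optimum in advance, and it need not deliver the model to every device. To our knowledge, no matching lower and upper bounds were known for differential coding in FL with decoding failures.

### A. Contributions

We study the setting of the convergence analysis in [4], with one exact gradient per reconstructed model and a perfect uplink. We take equal weights and independent failures that are equally likely at all devices. Every packet has finite length and can be missed.

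First, we prove a lower bound for all schemes that decode each packet on arrival against a single reference (Theorem 1). It covers MTDC and A-MTDC with any quantizers, additional levels and any aggregation rule.

Second, we construct a two-timescale scheme that matches the leading term of this bound, including its constant (Theorem 2). The resulting cost is not monotone in $K$. More devices make a broadcast harder to complete, but they also make a lost device easier to compensate for.

Third, we compare this optimum with two alternatives (Proposition 1). For fixed $K$ and a fixed schedule, differential coding saves only a constant factor over sending full models. Joint decoding across iterations saves a factor of order $\log(1/\varepsilon)$.

## II. System Model

Logarithms are to base $2$, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$.

### A. Learning Problem

The server seeks the minimizer $\theta^*$ of $F=\frac1K\sum_{k=1}^KF_k$, where $F_k:\mathbb R^d\to\mathbb R$ is the loss of device $k$.

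**Assumption 1.** Every $F_k$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$, and $\|\theta^*\|\le1$.

A scheme is *$\varepsilon$-accurate* if its output satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le\varepsilon^2$ for all losses obeying Assumption 1. We take $\varepsilon\le1/4$ and write

$$n=\log(1/\varepsilon),\qquad \ell=\log K.$$

### B. Differential Schemes

A *frame* is a model in $\mathbb R^d$ together with arbitrary auxiliary data, such as counters, quantizer ranges or earlier models in its chain of references. A *differential scheme* specifies an initial frame $v_0$, a prefix-free set of nonempty binary packets, and a decoder $D$ that maps a frame and a packet to a frame. These may depend on the problem parameters and on a shared random seed, but not on the losses.

Initially, every device holds $v_0$ and reports its gradient at the model of $v_0$. Slot $t=1,2,\dots$ proceeds as follows.

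1. Using all past observations and its own randomness, the server chooses a packet $M_t$ of $b_t$ bits, a failure probability $p_t\in(0,1)$ and a nonempty reference set $\mathcal R_t\subseteq\{0,\dots,t-1\}$. The frame $v_t=D(v_s,M_t)$ must be the same for all $s\in\mathcal R_t$.
2. Given the past, the devices miss the packet independently, each with probability $p_t$.
3. A device that receives the packet and holds some $v_s$ with $s\in\mathcal R_t$ stores $v_t$ and reports its exact gradient at the model of $v_t$. The other devices discard the packet.

The server observes all receptions, and reference sets are signaled for free. After an almost surely finite number of slots, the server outputs an arbitrary estimate $\hat\theta$.

The scheme has a *fixed schedule* if the number of slots and all $(b_t,p_t,\mathcal R_t)$ are deterministic. The packet contents may still depend on the past.

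**Remark 1.** With one full-batch local step and equal failure probabilities across devices, MTDC is a fixed-schedule scheme and A-MTDC is a general one. A full model is a packet with reference $v_0$, and uplink scheduling amounts to ignoring some reports. General schemes also include modulo-lattice quantization [11], in which any sufficiently close stored model can serve as the reference. Joint decoding of several packets is excluded, as is gradient evaluation at further local iterates.

### C. Downlink Cost

To allow unequal error protection, we define the weighted cost

$$W=\sup\ \mathbb E\sum_t b_t\log(1/p_t),$$

where the supremum is over losses obeying Assumption 1. In this measure, $c$ copies of a packet with failure probability $p$ cost as much as one copy with failure probability $p^c$.

If $p_t=p$ for all $t$, the worst-case expected number of bits is $W/\log(1/p)$. We denote its infimum over $\varepsilon$-accurate differential schemes by $B_{\rm ad}$, and its infimum over those with a fixed schedule by $B_{\rm fix}$.

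All implied constants depend only on $\kappa$ and, when it is fixed, on $p$. They do not depend on $d$, $K$ or $\varepsilon$.

## III. Lower Bound Analysis

Define

$$\varphi_{\rm fix}(u)=(2u-\ell)_+,\qquad \varphi_{\rm ad}(u)=\min\{\ell,(2u-\ell)_+\}.$$

Their integrals over $[0,n]$ are

$$\Phi_{\rm fix}=(n-\ell/2)_+^2,\qquad \Phi_{\rm ad}=(n-\ell/2)_+^2-(n-\ell)_+^2. \tag{1}$$

**Theorem 1.** Every $\varepsilon$-accurate differential scheme satisfies

$$W\ge d\,\big[\Phi_{\rm ad}-O(n+\ell\log n)\big]. \tag{2}$$

If its schedule is fixed, then

$$W\ge d\,\big[\Phi_{\rm fix}-O(n\log n)\big]. \tag{3}$$

The proof is given in Appendix A.

**Remark 2.** The functions $\varphi$ can be interpreted as follows. Suppose that a random fraction $q$ of the devices is left at distance $2^u\varepsilon$ from the optimum. The server can estimate their contribution from the other devices, with an error of order $2^u\varepsilon\sqrt{q/K}$. This is acceptable when $\log(1/q)\ge2u-\ell$. With feedback, the server can also stop once no device is left behind, which happens near $\log(1/q)=\ell$. Each unit of $u$ corresponds to $d$ bits that need this much protection.

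**Remark 3.** Consider a fixed schedule with at most $\bar bd$ bits per slot and $p_t\ge p>0$. For fixed $K$, inequality (3) shows that the worst-case root-mean-square error after $T$ slots is at least

$$2^{-(1+o(1))\sqrt{\bar b\,T\log(1/p)}}.$$

Hence no such scheme converges geometrically to the optimum in the worst case. This is consistent with [4, Th. 1], whose exact and perfectly reliable full models have infinite weighted cost.

## IV. Federated Learning with Two-Timescale Differential Coding

We now construct a scheme that attains Theorem 1 when $p_t=p$. It keeps the two levels of references of [4]. First-level updates are repeated, and a device that misses all copies of one is dropped. The server compensates for dropped devices with a recursive gradient correction of the type used in SARAH [12].

For $0<\gamma\le1$, fix a $\gamma$-net of the unit ball, contained in that ball, with at most $(3/\gamma)^d$ points. The quantizer $Q_{s,\gamma}$ projects its input onto the ball of radius $s$ and rounds to the nearest point of the net scaled by $s$.

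Put $\rho=1-1/(2\kappa)$. For an integer $m\ge1$, set

$$I=\Big\lceil\frac{n+1}{m}\Big\rceil,\qquad \gamma=2^{-m-2},\qquad \delta=\frac{\gamma}{8\kappa^2},\qquad \beta=\frac{\delta\gamma^2}{32\kappa^2},$$

$$q_i=\min\Big\{\beta,\ \frac1{4I},\ \frac{K4^{mi-n}}{144\kappa^2I^4}\Big\},\qquad 0\le i<I. \tag{4}$$

Let $H$, $R$ and $R_i$ be the least integers such that $\rho^H\le\gamma$, $Hp^R\le\beta$ and $p^{R_i}\le q_i$.

### A. Server-Side Operations

Stage $i=0,\dots,I-1$ starts with an anchor model $x_i$, the set $S_i$ of devices holding it, a radius $r_i$ and a correction vector $c_i$. These define the surrogate gradient

$$G_i(\theta)=c_i+\frac1{|S_i|}\sum_{k\in S_i}\nabla F_k(\theta).$$

Initially $x_0=c_0=0$, $r_0=1$, and $S_0$ contains all devices.

1. *Second-level updates.* Put $y_0=x_i$. For $\tau=0,\dots,H-1$, let $g_\tau$ be $c_i$ plus the average of the latest reports of the devices in $S_i$, and set
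$$y_{\tau+1}=y_\tau+Q_{\rho^\tau r_i,\,1/(4\kappa)}(-g_\tau/L).$$
Send this increment $R$ times, with any copy of $y_\tau$ as the reference.

2. *First-level update.* Set $x_{i+1}=x_i+Q_{r_i,\gamma}(y_H-x_i)$. Send this increment $R_i$ times, with any copy of $x_i$ as the reference. This determines $S_{i+1}\subseteq S_i$.

3. *Correction.* If more than a fraction $1/(2I)$ of $S_i$ failed to obtain $x_{i+1}$, abort and output $x_i$. Otherwise, use the stored gradients at $x_i$ to choose $c_{i+1}$ so that
$$G_{i+1}(x_i)=G_i(x_i). \tag{5}$$

4. *Radius.* Call the stage *clean* if at most a fraction $\delta$ of $S_i$ failed to obtain $y_H$, and at most a fraction $\delta$ failed to obtain $x_{i+1}$. Set $r_{i+1}=3\gamma r_i$ if the stage is clean, and $r_{i+1}=4\kappa r_i$ otherwise.

If no abort occurs, the output is $x_I$.

In the *fixed version*, all copies are sent, with dummy increments after an abort. In the *adaptive version*, the repetition in step 2 ends early once every device in $S_i$ holds $x_{i+1}$.

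### B. Device-Side Operations

A packet contains one bit for its level, one bit stating whether the preceding stage was clean, and the index of a net point. The frame of $x_i$ stores $r_{i-1}$, so the second bit determines $r_i$. For the first stage, we set $r_{-1}=1/(4\kappa)$ and declare stage $-1$ unclean. The frame of $y_\tau$, for $\tau\ge1$, stores $\rho^\tau r_i$.

A device that holds the reference can therefore scale the net point and add it to the reference model. Thus both versions are differential schemes. A first-level packet has at most $d(m+6)$ bits, and a second-level packet has $O(d)$ bits.

### C. Communication Cost

**Theorem 2.** Under Assumption 1, both versions are $\varepsilon$-accurate. With $m=\lceil\sqrt n\,\rceil$, the fixed version satisfies

$$W\le d\,\big[\Phi_{\rm fix}+O(n^{3/2})\big].$$

If $\ell\le2n$ and $m=\lceil\sqrt{1+\ell}\,\rceil$, the adaptive version satisfies

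$$W\le d\,\big[\Phi_{\rm ad}+O(n\sqrt{1+\ell})\big].$$

The proof is given in Appendix B. For $\ell\le2n$, we have $\ell\log n=O(n\sqrt{1+\ell})$. For $\ell>2n$, both expressions in (1) vanish and the fixed version can be used. Combining the two theorems therefore gives our main result.

**Corollary 1.** For fixed $\kappa>1$ and $p\in(0,1)$, uniformly in $d$, $K$ and $\varepsilon\le1/4$,

$$B_{\rm ad}=\frac{d\,\big[\Phi_{\rm ad}+O(n\sqrt{1+\ell})\big]}{\log(1/p)},\qquad B_{\rm fix}=\frac{d\,\big[\Phi_{\rm fix}+O(n^{3/2})\big]}{\log(1/p)}.$$

**Remark 4.** Suppose that $\ell\le(2-c)n$ for a constant $c>0$. The relative error then tends to zero for $B_{\rm ad}$ as $K\to\infty$, and for $B_{\rm fix}$ as $\varepsilon\to0$. In these regimes, neither further timescales nor full-model broadcasts can improve the leading term.

**Remark 5.** For $\ell\le n$, we have $\Phi_{\rm ad}=n\ell-3\ell^2/4$. The maximum of $\Phi_{\rm ad}$ is $n^2/3$, reached at $K=\varepsilon^{-2/3}$. Adapting the schedule to the device ages saves $(n-\ell)_+^2$, so it helps at first order only when $K<1/\varepsilon$. For $K\ge\varepsilon^{-2}$, the cost falls to $O(dn^{3/2})$.

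## V. Comparison with Full-Model and Coded Broadcast

The next result shows which feature of differential coding causes the cost in Corollary 1. Its second part uses a standard random causal linear code; see, for example, [13].

**Proposition 1.** Let Assumption 1 hold and let $p_t=p$. For every $K$, there are $\varepsilon$-accurate schemes with deterministic packet counts and lengths as follows.

- (a) A fixed-schedule differential scheme that sends only full models uses $O(dn^2)$ bits.
- (b) A scheme in which devices store packets and decode them jointly uses $O(dn)$ bits.

The proof is given in Appendix C.

**Remark 6.** For fixed $K$ and $\varepsilon\to0$, we have $B_{\rm fix}=\Theta(dn^2)$. By (a), fixed-schedule differential coding then gains at most a factor depending on $\kappa$ and $p$ over full-model broadcast. For large $K\le1/\varepsilon$, we have $B_{\rm ad}=\Theta(dn\log K)$. By (b), joint decoding gains a factor of order $\log K$ over every differential scheme, even one with full feedback.

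## VI. Conclusions and Future Work

We determined the leading term of the DL cost of single-reference differential coding for smooth, strongly convex FL with exact gradients and independent decoding failures. Two timescales attain this term when they are combined with vector quantization, graded repetition and a correction at the server. A further first-order gain requires leaving this class of schemes, for example by decoding packets jointly.

The results are asymptotic and worst-case. The remainders depend on $\kappa$ and may dominate at moderate accuracy, and the net quantizer is not computationally efficient. Multiple local steps, stochastic gradients and unequal links are not covered and remain open.

## Appendix

An auxiliary inequality and Lemma 1, used in the upper bounds, are given in Appendix D.

### A. Proof of Theorem 1

We may assume $\ell\le2n$, since otherwise both bounds are trivial. We draw the losses at random and bound the average cost. Hiding independent signs in small bumps is a classical method for randomized lower bounds in numerical analysis [14]. Here we use bumps at all scales at once, so that a single distribution constrains every part of the run.

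**1) The losses.** Let $\psi(y)=(1-\|y\|^2)_+^2$. Its gradient $-4(1-\|y\|^2)_+\,y$ has norm at most $2$, is $8$-Lipschitz, and vanishes outside the open unit ball. Put

$$J=\lceil n\rceil,\qquad \lambda=\frac{L+\mu}2,\qquad \alpha=\frac{L-\mu}{64J}.$$

Let $e_1$ be the first coordinate vector. For integers $1\le j\le J$ and $|i|\le2^{j+1}$, define

$$\psi_{ji}(y)=4^{-j}\psi\big(2^jy-\tfrac i2e_1\big).$$

Draw $z$ uniformly from the ball of radius $1/2$ about the origin. Independently, draw independent uniform signs $\xi_{kji}$. Set

$$F_k(\theta)=\frac\lambda2\|\theta-z\|^2+\alpha\sum_{j,i}\xi_{kji}\,\psi_{ji}(\theta-z). \tag{6}$$

The gradient of the term $(j,i)$ vanishes outside the open ball $B_{ji}$ with center $z+i2^{-j-1}e_1$ and radius $2^{-j}$. For each $j$, a point lies in at most four of these balls. The perturbation in (6) therefore has a Lipschitz gradient whose derivative has norm at most $32\alpha J=(L-\mu)/2$ almost everywhere. Hence $F_k$ is $L$-smooth and $\mu$-strongly convex.

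The gradient of the perturbation has norm at most $\alpha\sum_j8\cdot2^{-j}\le8\alpha\le\lambda/4$, so $\|\theta^*-z\|\le1/4$. Assumption 1 thus holds.

Reflection in the line $z+\mathbb Re_1$ preserves $F$, so the unique minimizer lies on the segment

$$\Sigma=\{z+we_1:|w|\le1/4\}.$$

Moreover, $\theta^*-z$ depends only on the signs. Given the signs, $\theta^*$ is therefore uniform on a ball of radius $1/2$.

**2) Depth.** Define the depths of the frames by

$$h_0=0,\qquad h_t=b_t+\min_{s\in\mathcal R_t}h_s.$$

By induction, $v_t$ is obtained from $v_0$ by decoding a sequence of packets of total length $h_t$.

For real $h\ge0$, let $\mathcal C_h$ be the set of models obtainable from packet sequences of total length at most $h$. This set is independent of the losses. Since the packets are prefix-free, $|\mathcal C_h|\le2^{h+1}$.

Say that packet $t$ *crosses* $h$ if $h_t-b_t\le h<h_t$. This is determined before the packet is sent. Let $\Lambda_h$ be the sum of $\log(1/p_t)$ over the packets that cross $h$. Then

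$$\sum_tb_t\log(1/p_t)=\int_0^\infty\Lambda_h\,dh. \tag{7}$$

Let $N_h$ count the devices that never obtain a frame of depth above $h$. They evaluate gradients only on $\mathcal C_h$.

A device that misses every packet crossing $h$ is counted in $N_h$. Indeed, consider its first frame $v_t$ with $h_t>h$, if there is one. It was decoded from a reference of depth at most $h$, so $h_t-b_t\le h$ and packet $t$ crosses $h$.

**3) Few devices can remain at small depth.** Fix $u\in[\log n+5,\,n]$, and put

$$h=d(n-u),\qquad j=\lceil n-u+\log n\rceil+4\le J,\qquad r=2^{-j}.$$

Let $\Omega$ be the event that $\theta^*$ is at distance at least $3r$ from $\mathcal C_h$. Comparing volumes gives

$$\Pr(\Omega^c)\le2^{h+1}(6r)^d\le2\Big(\frac{6}{16n}\Big)^d\le\frac1n. \tag{8}$$

We claim that, for a constant $C$ depending only on $\kappa$,

$$\mathbb E[N_h\mathbf 1_\Omega]\le A:=Cn^4K^24^{-u}. \tag{9}$$

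Let $\bar\theta=z+we_1$ be the projection of $\hat\theta$ onto $\Sigma$, so that $\|\bar\theta-\theta^*\|\le\|\hat\theta-\theta^*\|$. Choose the integer $i$ for which $s=2^jw-i/2$ lies in $[1/4,3/4)$. Then $|i|\le2^{j+1}$ and

$$|\partial_1\psi_{ji}(\bar\theta-z)|=4rs(1-s^2)\ge r/2.$$

Let $U$ count the devices that never evaluated a gradient in $B_{ji}$.

Condition on $z$, on the randomness of the scheme, and on independent uniform variables that generate the channel failures. The run is then a deterministic procedure that reads signs adaptively. A report by device $k$ reads only those signs of device $k$ whose balls contain the evaluation point.

Condition further on all signs that were read. This determines $\bar\theta$, $i$ and $U$, while the unread signs remain independent and uniform. The quantity $\partial_1F(\bar\theta)$ is affine in the unread signs, and at least $U$ of them have coefficients of magnitude at least $\alpha r/(2K)$. Its conditional variance is therefore at least $U\alpha^2r^2/(4K^2)$. Since $|\partial_1F(\bar\theta)|\le L\|\hat\theta-\theta^*\|$, we obtain

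$$\mathbb EU\le\frac{4L^2K^2\varepsilon^2}{\alpha^2r^2}.$$

If $\|\hat\theta-\theta^*\|\le r$, every point of $B_{ji}$ is within $r+3r/4+r<3r$ of $\theta^*$. If $\Omega$ also occurs, then $B_{ji}$ is disjoint from $\mathcal C_h$, and so $N_h\le U$. By Markov's inequality,

$$\mathbb E[N_h\mathbf 1_\Omega]\le\mathbb EU+K\Pr(\|\hat\theta-\theta^*\|>r)\le\mathbb EU+\frac{K\varepsilon^2}{r^2}.$$

Now $L/\alpha=O(n)$ and $\varepsilon^2/r^2\le4^5n^24^{-u}$, which proves (9).

**4) The protection needed at one depth.** Let $X_1,\dots,X_K$ be independent, with $\Pr(X_k>y)=2^{-y}$ for $y\ge0$. Take them independent of the losses and of the randomness of the scheme.

Generate the channel as follows. Suppose that device $k$ has missed all earlier packets crossing $h$. It misses the next such packet $t$ exactly when $X_k$ exceeds the sum of $\log(1/p_{t'})$ over the crossing packets $t'\le t$. All other failures use fresh randomness.

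The exponential distribution is memoryless, so this construction preserves the joint law of the losses and the run. With $Z(y)=|\{k:X_k>y\}|$, step 2 gives

$$N_h\ge Z(\Lambda_h). \tag{10}$$

*Fixed schedule.* Here $\Lambda_h$ is deterministic and $Z(\Lambda_h)$ is independent of $\Omega$. Since $n\ge2$, (8)–(10) give $K2^{-\Lambda_h}/2\le A$. Together with $\Lambda_h\ge0$, this yields

$$\Lambda_h\ge\varphi_{\rm fix}(u-2\log n)-O(1). \tag{11}$$

*General schedule.* Fix $y\ge0$. By (10), if $\Lambda_h\le y$, then at least one of the following events occurs:

$$\Omega^c,\qquad \{Z(y)<K2^{-y}/2\},\qquad \{N_h\mathbf 1_\Omega\ge K2^{-y}/2\}.$$

The first has probability at most $1/n$. The second has probability at most $4\cdot2^y/K$, by Chebyshev's inequality for the binomial variable $Z(y)$. The third has probability at most $2A\cdot2^y/K$, by (9). Thus

$$\Pr(\Lambda_h\le y)\le\frac1n+2^{y-y^*},\qquad y^*=\log\frac K{4+2A}\le2n.$$

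If $y^*\ge0$, integrating the complementary probability over $[0,y^*]$ gives $\mathbb E\Lambda_h\ge y^*-4$. This inequality is trivial if $y^*<0$. Since $y^*\ge\min\{\ell,\,2u-\ell-4\log n\}-O(1)$ and $\Lambda_h\ge0$, we obtain

$$\mathbb E\Lambda_h\ge\varphi_{\rm ad}(u-2\log n)-O(1). \tag{12}$$

**5) Overall bound.** Substitute $h=d(n-u)$ in (7), and integrate (11) or (12) over $u\in[\log n+5,n]$. After the shift by $2\log n$, the part of $[0,n]$ that is not covered has length at most $2\log n+5$. This also holds when the range of $u$ is empty. On $[0,n]$, we have $\varphi_{\rm ad}\le\ell$ and $\varphi_{\rm fix}\le2n$. The $O(1)$ terms contribute $O(n)$. Since $W$ is at least the cost averaged over (6), inequalities (2) and (3) follow. ∎

### B. Proof of Theorem 2

Ending a repetition once every device in $S_i$ has received the packet does not change the law of $S_{i+1}$. It therefore suffices to prove accuracy for the fixed version.

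Let $z_i$ be the unique zero of $G_i$, so that $z_0=\theta^*$. Write $\mathbb E_i$ for expectation given the history before stage $i$. After an abort, set all later radii to zero. Until an abort occurs,

$$|S_i|\ge K\big(1-1/(2I)\big)^I\ge K/2.$$

**1) The invariant $\|x_i-z_i\|\le r_i$.** This holds for $i=0$. Assume that it holds at stage $i$ and that this stage does not abort.

For $k\in S_i$, put $\Delta_k=\nabla F_k(z_i)-\nabla F_k(x_i)$, and let $\bar\Delta$ be the average over $S_i$. Then $\|\Delta_k\|\le Lr_i$ and $G_i(x_i)=-\bar\Delta$. By (5),

$$G_{i+1}(z_i)=\frac1{|S_{i+1}|}\sum_{k\in S_{i+1}}(\Delta_k-\bar\Delta)=-\frac1{|S_{i+1}|}\sum_{k\in S_i\setminus S_{i+1}}(\Delta_k-\bar\Delta). \tag{13}$$

Let $f$ be the fraction of $S_i$ that is dropped. If $f=0$, the vector in (13) is zero. Otherwise it equals $f$ times the difference between the averages of $\Delta_k$ over the retained and the dropped devices. Strong convexity gives

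$$\|z_{i+1}-z_i\|\le\|G_{i+1}(z_i)\|/\mu\le2\kappa fr_i. \tag{14}$$

Since $\|x_{i+1}-x_i\|\le r_i$, we always have $\|x_{i+1}-z_{i+1}\|\le(2+2\kappa)r_i\le4\kappa r_i$. This settles unclean stages.

Now suppose that the stage is clean. A device that obtains $y_H$ has obtained every $y_\tau$, so at most a fraction $\delta$ of the reports used in $g_\tau$ are stale. Any two of $y_0,\dots,y_H$ are within $r_i/(1-\rho)=2\kappa r_i$ of each other. For $\tau<H$, we have $\gamma<\rho^\tau$, and hence

$$\|g_\tau-G_i(y_\tau)\|\le2\kappa\delta Lr_i\le\frac{L\rho^\tau r_i}{4\kappa}.$$

Applying Lemma 1 repeatedly gives $\|y_H-z_i\|\le\rho^Hr_i\le\gamma r_i$. Inequality (19) with $y'=z_i-x_i$ then gives $\|x_{i+1}-z_i\|\le2\gamma r_i$. By (14), $\|z_{i+1}-z_i\|\le2\kappa\delta r_i\le\gamma r_i$. Thus $\|x_{i+1}-z_{i+1}\|\le3\gamma r_i$, as required.

**2) Contraction.** A device in $S_i$ fails to obtain $y_H$ with probability at most $Hp^R\le\beta$. It fails to obtain $x_{i+1}$ with probability at most $q_i\le\beta$. By Markov's inequality, the stage is unclean with conditional probability at most $2\beta/\delta=\gamma^2/(16\kappa^2)$. Consequently,

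$$\mathbb E_i\,r_{i+1}^2\le10\gamma^2r_i^2\le4^{-m}r_i^2,\qquad\text{so}\qquad \mathbb E\,r_i^2\le4^{-mi}. \tag{15}$$

**3) Accuracy.** Define $\eta_i=\|z_{i+1}-z_i\|$ if stage $i$ is completed, $\eta_i=r_i$ if it aborts, and $\eta_i=0$ if it is not reached. The invariant gives

$$\|\hat\theta-\theta^*\|\le r_I+\sum_{i<I}\eta_i.$$

Given the history, the devices in $S_i$ are dropped independently, with a common probability at most $q_i$. The vectors $\Delta_k-\bar\Delta$ are determined by the history and sum to zero. The last sum in (13) therefore has mean zero and second moment at most $q_iKL^2r_i^2$. Since $|S_{i+1}|\ge K/2$ when the stage is completed, that case contributes at most $4\kappa^2q_ir_i^2/K$ to $\mathbb E_i\eta_i^2$.

The number of dropped devices has mean at most $|S_i|/(4I)$ and variance at most $q_i|S_i|$. By Chebyshev's inequality, the abort probability is at most $16I^2q_i/|S_i|\le32I^2q_i/K$. Using (4) and (15),

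$$\mathbb E\,\eta_i^2\le\frac{36\kappa^2I^2q_i4^{-mi}}K\le\frac{\varepsilon^2}{4I^2}.$$

Also $\mathbb E\,r_I^2\le\varepsilon^2/4$. Minkowski's inequality now gives $\mathbb E\|\hat\theta-\theta^*\|^2\le\varepsilon^2$.

**4) Cost.** For both choices of $m$, we have $m=O(\sqrt n)$ and $Im=O(n)$. Since $H$ and $R$ are $O(m)$, the second-level packets cost $O(dIm^2)=O(dnm)$ in total.

Put $u_i=n-mi$, so that $u_i>-1$ for $i<I$. By (4),

$$R_i\log(1/p)\le\varphi_{\rm fix}(u_i)+O(m+\log n). \tag{16}$$

Both functions $\varphi$ are nondecreasing and vanish on $(-\infty,0]$. Hence

$$m\sum_{i<I}\varphi(u_i)\le\int_0^n\varphi(u)\,du+m\varphi(n). \tag{17}$$

In the fixed version, the weighted cost of the first-level packets is thus at most

$$d\,(1+6/m)\big[\Phi_{\rm fix}+O(nm+n\log n)\big].$$

As $\Phi_{\rm fix}\le n^2$ and $m=\lceil\sqrt n\,\rceil$, the first bound follows.

In the adaptive version, the expected number of copies of a first-level packet is also at most

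$$\sum_{s\ge0}\min\{1,Kp^s\}\le\frac{\ell}{\log(1/p)}+O(1).$$

Use this bound when $u_i\ge\ell$, where $\varphi_{\rm ad}(u_i)=\ell$. In the other stages, $\varphi_{\rm ad}(u_i)=\varphi_{\rm fix}(u_i)$ and we use (16). There are at most $(\ell+1)/m+1=O(m)$ of these stages. By (17), the weighted first-level cost is at most

$$d\,(1+6/m)\big[\Phi_{\rm ad}+m\ell+O(n+m^3+m^2\log n)\big].$$

Here $\Phi_{\rm ad}/m\le n\ell/m\le nm$, and the other remainders are also $O(nm)$. This proves the second bound. ∎

### C. Proof of Proposition 1

**1) A common algorithm.** Start with $y_0=0$ and $s_0=1$. After round $t$, let $y_{t-a_k(t)}$ be the newest iterate that device $k$ has decoded, with $a_k(0)=0$. Let $g_t$ be the average of the gradients reported at these iterates, and put

$$\chi_t=\frac1K\sum_k\|y_t-y_{t-a_k(t)}\|.$$

If $\chi_t\le s_t/(4\kappa)$, set

$$y_{t+1}=y_t+Q_{s_t,1/(4\kappa)}(-g_t/L),\qquad s_{t+1}=\rho s_t.$$

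Otherwise leave both unchanged. The step is described by a fixed-length word $\omega_{t+1}$ of $O(d)$ bits.

Since $\|g_t-\nabla F(y_t)\|\le L\chi_t$, Lemma 1 gives $\|y_t-\theta^*\|\le s_t$ for all $t$. In both cases, $s_{t+1}\le\rho s_t+2\chi_t$. The radii do not increase, so $\|y_t-y_{t-a}\|\le2s_{t-a}$.

Suppose that the words are transmitted so that, for $1\le a\le t$,

$$\Pr\big(a_k(t)=a\mid\text{history through round }t-a\big)\le(32\kappa)^{-2a}. \tag{18}$$

This history determines $s_{t-a}$. With $\sigma_t=(\mathbb Es_t^2)^{1/2}$, Minkowski's inequality gives

$$\sigma_{t+1}\le\rho\sigma_t+4\sum_{a=1}^t(32\kappa)^{-a}\sigma_{t-a}.$$

Put $\bar\rho=1-1/(4\kappa)\ge3/4$. Then

$$\rho+4\sum_{a\ge1}(32\kappa\bar\rho)^{-a}\le\rho+\frac4{23\kappa}\le\bar\rho,$$

so induction yields $\sigma_t\le\bar\rho^{\,t}$. The output $y_T$ is therefore $\varepsilon$-accurate for $T=\lceil4\kappa n\rceil$. It remains to ensure (18).

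**2) Full models.** In round $t$, send $c$ copies of $(\omega_1,\dots,\omega_t)$, with a continuation bit after each word. This packet describes $y_t$ relative to the initial frame. Condition (18) holds once $p^c\le(32\kappa)^{-2}$. The cost is $O(dT^2)=O(dn^2)$.

**3) Joint decoding.** In round $t$, send $c$ packets. Each is the bitwise sum modulo $2$ of a fresh, uniformly random subset of $\omega_1,\dots,\omega_t$, drawn from the shared seed. The history in (18) includes only the subsets already used. A device decodes $y_t$ when its received equations have rank $t$.

Call a packet *useful* for a device if it increases the rank, or if the rank is already full. A uniform binary vector lies outside a proper subspace with probability at least $1/2$. Given the past, each packet is thus useful with probability at least $(1-p)/2$.

If $a_k(t)=a$, the rank is full after round $t-a$ and is never full in the next $a$ rounds. The number $Y$ of useful packets in those rounds is then smaller than $a$. Conditionally on the history through round $t-a$,

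$$\Pr(Y<a)\le2^a\,\mathbb E\,2^{-Y}\le\Big[2\Big(1-\frac{1-p}4\Big)^c\Big]^a.$$

A constant $c$ therefore ensures (18), and the cost is $O(dT)=O(dn)$. ∎

### D. A Useful Inequality and a Lemma

Projection onto a ball is nonexpansive. Hence, for every $y$ and every $y'$ with $\|y'\|\le s$,

$$\|Q_{s,\gamma}(y)\|\le s,\qquad \|Q_{s,\gamma}(y)-y'\|\le\|y-y'\|+\gamma s. \tag{19}$$

The following is the usual shrinking-range step (cf. [5], [7]), with an allowance for gradient error.

**Lemma 1.** Let $G$ be the gradient of an $L$-smooth, $\mu$-strongly convex function, and let $G(z)=0$. If $\|y-z\|\le s$ and $\|g-G(y)\|\le Ls/(4\kappa)$, then

$$\big\|y+Q_{s,1/(4\kappa)}(-g/L)-z\big\|\le\rho s.$$

*Proof.* Put $y'=-G(y)/L$, so that $\|y'\|\le s$. The map $\theta\mapsto\theta-G(\theta)/L$ is the gradient of a convex, $(1-1/\kappa)$-smooth function, and it fixes $z$. Thus $\|y+y'-z\|\le(1-1/\kappa)s$. By (19), the quantized step differs from $y'$ by at most $s/(2\kappa)$. Adding the two bounds proves the claim. ∎

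## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of federated learning over a noisy downlink," *IEEE Trans. Wireless Commun.*, 2022.

[3] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, and K. Y. Levy, "DoCoFL: Downlink compression for cross-device federated learning," in *Proc. ICML*, 2023.

[4] C.-H. Hu, Z. Chen, and E. G. Larsson, "Mixed-timescale differential coding for downlink model broadcast in wireless federated learning," arXiv:2607.13119, 2026.

[5] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[6] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

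[7] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

[8] Z. Qin, Z. Jin, J. Huang, M. Xiao, and X. Chen, "Rateless coding for efficient model broadcast in federated learning," arXiv:2611.15499, 2026.

[9] G. Como, F. Fagnani, and S. Zampieri, "Anytime reliable transmission of real-valued information through digital noisy channels," *SIAM J. Control Optim.*, 2010.

[10] M. Ghaderi, D. Towsley, and J. Kurose, "Reliability gain of network coding in lossy wireless networks," in *Proc. IEEE INFOCOM*, 2008.

[11] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," in *Proc. ICLR*, 2021.

[12] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *Proc. ICML*, 2017.

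[13] R. T. Sukhavasi and B. Hassibi, "Linear error correcting codes with anytime reliability," arXiv:1102.3526, 2011.

[14] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics, vol. 1349. Springer, 1988.
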